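# The sign of the error in the series for the probability density of a strictly stable law

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large $x$ the density of a strictly stable law with parameters $(\alpha,\theta)$ is calculated by truncating a power series. We ask how many times the truncated series meets the density. Suppose that the series is not identically zero, that is, $0<\alpha(1+\theta)<2$. We prove that the remainder has at most one zero on $x>0$, for any number of terms and whether the series converges or diverges. The zero exists exactly when the product of the last retained term and the first neglected term is positive. A series cut at a change of sign therefore bounds the density on the whole half-line. The same rule holds for the derivative, the distribution function, the expansion at the origin (if $|\theta|<1$), and isotropic stable densities with $\alpha<2$. For truncation indices $N$ beyond the initial group of positive terms, we locate the zero within a factor $1+O(1/N)$ and show that it decreases with $\theta$. For irrational $\alpha(1+\theta)$ the rescaled zeros follow a generalized Cauchy law.

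## 1. Introduction

Stable densities are rarely elementary, so their values are found from integrals or from series. Numerical integration becomes unreliable far from the origin, and there the density is replaced by a few terms of a series. One then wants to know both the size of the error and its direction.

The series go back to Pollard [1] and Bergström [2] and are treated in detail in Zolotarev's book [3]. Ament and O'Neil [4] use them in a numerical scheme, together with estimates of the remainder. Saenko [5] considers the series at infinity in the parameterization "C", and in [6, 7] the series at the origin and those for the distribution function. He introduces a threshold coordinate, beyond which the error is below a given $\varepsilon$. The estimates in these works concern the modulus of the remainder. In [5] the threshold is also described as the point at which the error equals $\varepsilon$, and the error is taken to decrease from there on. This leads to the question whether the error really is monotone, or whether the partial sum can cross the density, and how often.

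A series whose partial sums are alternately upper and lower bounds is called enveloping [8]. Stable series are in general not of this kind. Their coefficients contain a sine, and terms of one sign can come in long groups. The closest result known to us is due to Simon [9]. For a one-sided stable density $g$ he proved that $x^{\alpha+1}g(x)$ is monotone if $\alpha\le 1/2$ and unimodal if $\alpha>1/2$. This compares $g$ with the first term of its series. Kanter [10] and Simon [11] counted the intersections of a stable density with its own rescalings. We know of no earlier count for general partial sums.

We consider the density $g(x,\alpha,\theta)$ of a random variable $Y$ with characteristic function
$$\exp\{-|t|^\alpha\exp(-i\tfrac{\pi}{2}\alpha\theta\,\mathrm{sign}\,t)\},\qquad 0<\alpha\le2,\quad |\theta|\le\min(1,2/\alpha-1).$$
Put
$$\gamma=\frac{\alpha(1+\theta)}2,\qquad s_n=(-1)^{n+1}\sin\pi\gamma n=\sin\pi(1-\gamma)n,\qquad c(u)=\frac{\Gamma(\alpha u+1)}{\Gamma(u+1)}.\tag{1}$$
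The partial sum and the remainder studied in [5] are
$$g_N(x)=\frac1\pi\sum_{n=1}^{N-1}c(n)s_nx^{-\alpha n-1},\qquad R_N(x)=g(x,\alpha,\theta)-g_N(x),\qquad x>0.\tag{2}$$
For $0<\gamma<1$, Section 2 determines the number of zeros of $R_N$ and $R_N'$ for every $N\ge2$. Section 3 studies the position of the zero when $s_1,\dots,s_N$ are not all positive. Section 4 gives the consequences for calculation.

## 2. The zeros of the remainder term

Since $g(-x,\alpha,\theta)=g(x,\alpha,-\theta)$, it is enough to consider $x>0$. Admissible parameters satisfy $0\le\gamma\le\min(1,\alpha)$. If $\gamma=0$ or $\gamma=1$, all the terms in (2) vanish. **From now on we assume $0<\gamma<1$.**

The remainder is an integral along a vertical line, and we begin with the signs of such integrals. Let $H$ be a meromorphic function, real on the real axis, which is regular and decreases exponentially on the line $\operatorname{Re}u=\sigma$. Put
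$$I_\sigma[H](t)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}H(u)e^{ut}\,du,\qquad t\in\mathbb R .$$
This function is real-analytic and is $O(e^{\sigma t})$. It vanishes identically only if $H$ does. For real $p$,
$$\big(e^{-pt}I_\sigma[H](t)\big)'=e^{-pt}I_\sigma[(u-p)H](t),\tag{3}$$
and therefore
$$e^{-pt}I_\sigma[H](t)=\int_t^\infty e^{-p\tau}I_\sigma[(p-u)H](\tau)\,d\tau\qquad\text{if }p>\sigma.\tag{4}$$

Suppose also that $H=A/D$, where $A$ and $D$ are real entire functions of order at most one whose zeros are real and different from $\sigma$. By the *zeros* and *poles* of $H$ we mean the zeros of $A$ and $D$, with multiplicity and without cancellation. A *matching* assigns to every zero $z$ its own pole $p(z)$, in such a way that
$$0<\frac{p(z)-\sigma}{z-\sigma}\le1 .$$
It is *separated* if the closed segments with ends $z$ and $p(z)$ are pairwise disjoint.

The idea of the first lemma is known. Part (a) is the factorization into beta variables used, for example, in [11]. Part (b) is a special case of Kwaśnicki's theorem on bell-shaped functions [12, Theorem 1.1]. We include a direct proof.

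**Lemma 1.** *Let $H$ be as above and have a matching.*

*(a) Then $H(\sigma)I_\sigma[H](t)\ge0$ for all $t$. The inequality is strict if some pole $p>\sigma$ is unmatched.*

*(b) If the matching is separated, $I_\sigma[(u-\sigma)H]$ changes sign at most once.*

*Proof.* After a shift and a normalization we may take $\sigma=0$ and $H(0)=1$. By Hadamard's theorem, on the imaginary axis $H$ is a pointwise limit of finite products
$$e^{Bu}\,U(u)\prod_{p\text{ unmatched}}\frac1{1-u/p},\qquad U(u)=\prod_z\frac{1-u/z}{1-u/p(z)},\qquad B\in\mathbb R.\tag{5}$$
The function $(1-u/p)^{-1}$ equals $\mathsf Ee^{-uT}$, where $-pT$ is a standard exponential variable. Also,
$$\frac{1-u/z}{1-u/p}=\frac pz+\Big(1-\frac pz\Big)\frac1{1-u/p},$$
which is a convex combination when $p=p(z)$. So (5) is the transform of a probability law. By Lévy's continuity theorem the same is true of $H$, and $I_0[H]$ is the density of its law. This proves the weak inequality in (a). If $p>0$ is unmatched, apply the weak inequality to $(p-u)H$. Then (4) and analyticity give the strict one.

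For (b), discard the factors of $U$ with $p(z)=z$ and expand in partial fractions:
$$U(u)=w_0+\sum_z\frac{w_z}{1-u/p(z)},\qquad w_0=\prod_z\frac{p(z)}z,$$
$$w_z=\Big(1-\frac{p(z)}z\Big)\prod_{z'\ne z}\frac{p(z')}{z'}\cdot\frac{z'-p(z)}{p(z')-p(z)} .$$
The segments are disjoint, so all the weights are positive. Thus $U$ corresponds to a mixture of an atom at $0$ and exponential laws on the two half-lines. Such a mixture is unimodal.

Unimodality is preserved by shifts, by weak limits, and by convolution with a log-concave density (Ibragimov's theorem); see [13, Chapter 1]. Hence the density $I_0[H]$ is unimodal, and its derivative $I_0[uH]$ changes sign at most once. $\Box$

We apply this to the functions
$$F_{a,b,\gamma}(u)=\frac{\Gamma(au+b)}{\Gamma(u+1)}\,\frac{\sin\pi\gamma u}{\sin\pi u}=\Gamma(au+b)\Gamma(1-u)\frac{\sin\pi\gamma u}{\pi u},\tag{6}$$
where $0<\gamma<1$, $a\ge\gamma$ and $0\le b\le2$. Write $F=F_{a,b,\gamma}$ and $f_N=I_{N-1/2}[F]$ for $N\geq1$.

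By Stirling's formula, $F$ decreases in vertical strips like $\exp\{-\frac\pi2(a+1-2\gamma)|\operatorname{Im}u|\}$, up to a power. The line of integration may therefore be moved freely within $N-1<\operatorname{Re}u<N$. Taking the residue at $u=N$ gives
$$f_N(t)-f_{N+1}(t)=\frac{\Gamma(aN+b)}{\pi N!}\,s_Ne^{Nt},\qquad f_N(t)=O\big(e^{(N-1/2)t}\big).\tag{7}$$

**Lemma 2.** *Let $N\ge2$. If $s_{N-1}s_N\le0$, then $(s_N-s_{N-1})f_N(t)>0$ for all $t$. If $s_{N-1}s_N>0$, then $f_N$ has exactly one real zero, the zero is simple, and $s_Nf_N>0$ to the left of it.*

*Proof.* Take $A=\sin(\pi\gamma u)/(\pi u)$ and $1/D=\Gamma(au+b)\Gamma(1-u)$. The zeros are $j/\gamma$, $j\in\mathbb Z\setminus\{0\}$. The poles are the positive integers and the points $-(b+l)/a$, $l=0,1,\dots$.

Consecutive zeros are more than one unit apart, and $s_{N-1}s_N=-\sin\pi\gamma(N-1)\sin\pi\gamma N$. Hence the interval $(N-1,N)$ contains one zero if $s_{N-1}s_N>0$, and none otherwise. We match the zeros outside this interval as follows.

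- For $z\ge N$, put $p(z)=\lfloor z\rfloor$.
- For $0<z\le N-1$, put $p(z)=\lceil z\rceil$.
- For $z=-1/\gamma$, put $p(z)=1$.
- For $z\le-2/\gamma$, let $p(z)$ be the least pole with $p(z)\ge z$. Since $z\le -b/a$, we have $p(z)<z+1/a\le z+1/\gamma$.

The segments are pairwise disjoint because $1/\gamma>1$. For the same reason, infinitely many integers greater than $N$ remain unmatched.

Let $s_{N-1}s_N\le0$. Lemma 1(a) shows that $f_N$ has strictly the sign of $F(N-\frac12)$. This is also the sign of
$$s_N-s_{N-1}=2(-1)^{N-1}\sin\pi\gamma(N-\tfrac12)\cos\tfrac{\pi\gamma}2 .$$

Let $s_{N-1}s_N>0$. Take for $\sigma$ the zero of $F$ in $(N-1,N)$, and choose two unmatched poles $p,p'>N$. The function $(p-u)(p'-u)F(u)/(u-\sigma)$ has a separated matching. By Lemma 1(b),
$$h_2=I_\sigma[(p-u)(p'-u)F]$$
changes sign at most once.

Suppose that a nonzero analytic function $h$ changes sign only at $t_*$. Then $\int_t^\infty e^{-p\tau}h(\tau)\,d\tau$ is nonzero for $t\ge t_*$ and strictly monotone for $t\le t_*$, so it has at most one zero. If $h$ does not change sign, the integral has no zero. Using this twice with (4), we find that $h_1=I_\sigma[(p-u)F]$ has at most one zero, and then that $f_N$ has at most one zero.

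If $f_N(t_0)=0$, then by (4) the function $h_1$ vanishes somewhere in $(t_0,\infty)$. Thus $f_N'(t_0)=-h_1(t_0)\ne0$, and the zero is simple. Finally, (7) shows that $f_N$ has the sign of $s_N$ as $t\to-\infty$ and the sign of $-s_{N-1}$ as $t\to+\infty$. So the zero exists. $\Box$

**Theorem 1.** *Let $(\alpha,\theta)$ be admissible, $0<\gamma<1$ and $N\ge2$.*

1. *If $s_{N-1}s_N\le0$, then $R_N$ and $-R_N'$ have no zeros on $(0,\infty)$. Both have the sign of $s_N-s_{N-1}$.*
2. *If $s_{N-1}s_N>0$, then $R_N$ has exactly one zero $x_N$ on $(0,\infty)$, and $R_N'$ has exactly one zero $x_N^*$. Both are simple, $x_N<x_N^*$, and $s_NR_N(x)$ has the sign of $x-x_N$.*

*The second case occurs exactly when the interval $(\gamma(N-1),\gamma N)$ contains an integer.*

*Proof.* It is shown in the Appendix that, with $t=-\alpha\ln x$,
$$xR_N(x)=I_{N-1/2}[F_{\alpha,1,\gamma}](t),\qquad -x^2R_N'(x)=I_{N-1/2}[F_{\alpha,2,\gamma}](t).\tag{8}$$
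Lemma 2 applies to both integrals. Since $R_N(x_N)=R_N(\infty)=0$, Rolle's theorem gives $x_N^*>x_N$. The last statement was noted at the start of the proof of Lemma 2. $\Box$

**Remark 1.** For $\alpha=1$ the statements about $R_N$ can be checked directly. Summing a geometric series gives
$$R_N(x)=\frac{s_Nx-s_{N-1}}{\pi x^N(x^2+2x\cos\pi\gamma+1)},\tag{9}$$
so that $x_N=s_{N-1}/s_N$ whenever $s_{N-1}s_N>0$.

## 3. The position of the zero

We now look for an analogue of the formula $x_N=s_{N-1}/s_N$ when $\alpha\ne1$. Put
$$m=\Big\lceil\frac\gamma{1-\gamma}\Big\rceil,\qquad \psi(u)=\frac{c(u+1)}{c(u)}=\frac{\alpha\Gamma(\alpha u+\alpha)}{\Gamma(\alpha u+1)},\qquad\omega=\pi\gamma .$$
By (1), the numbers $s_1,\dots,s_m$ are positive and $s_{m+1}\le0$. So, apart from the initial indices $2\le N\le m$, the zero $x_N$ can exist only for $N\ge m+2$. If $\gamma\le1/2$, then $m=1$ and there are no initial indices. In this section $F=F_{\alpha,1,\gamma}$. Note that $\gamma<1$ implies $\alpha<2$.

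**Theorem 2.** *Let $0<\gamma<1$, $s_{N-1}s_N>0$ and $N\ge m+2$. Then*
$$x_N^\alpha=\kappa_N\frac{s_{N-1}}{s_N},$$
*where $\kappa_N=1$ if $\alpha=1$, and otherwise $\kappa_N$ lies strictly between $\psi(N-1-m)$ and $\psi(N-1+m)$. In particular, for fixed $\alpha$ and $\theta$,*
$$\kappa_N=\alpha^\alpha N^{\alpha-1}\big(1+O(1/N)\big).$$

*Proof.* By Remark 1 we may assume $\alpha\neq1$. Put
$$G_n(u)=c(u)\frac{\sin\omega(u-n)}{\sin\pi(u-n)}=\frac{(-1)^{n+1}}\pi\Gamma(\alpha u+1)\Gamma(-u)\sin\omega(u-n).$$
The identity
$$\sin\omega\,\sin\omega u=\sin\omega N\,\sin\omega(u-N+1)-\sin\omega(N-1)\,\sin\omega(u-N)$$
gives $F\sin\omega=s_NG_{N-1}-s_{N-1}G_N$.

Fix $n=N-1$. Then $G_N(u+1)=\psi(u)G_n(u)$, and both $G_n$ and $\psi G_n$ are regular for $|\operatorname{Re}u-n|<1$. Hence
$$f_N(t)\sin\omega=s_Nq(t)-s_{N-1}e^t\tilde q(t),\qquad q=I_n[G_n],\quad\tilde q=I_n[\psi G_n].$$
Since $e^t=x^{-\alpha}$, it is enough to show that $q>0$ and that $\tilde q/q$ lies strictly between $\psi(n-m)$ and $\psi(n+m)$ for all $t$.

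After the factor $u-n$ is cancelled, $G_n$ has the zeros $n\pm j/\gamma$ and the poles $n+j$ and $n-d_j$, for $j\ge1$. Here $d_j=j$ for $j\le n$, and $d_j=n+(j-n)/\alpha$ for $j>n$. Note that $j/\gamma\ge j+1$ exactly when $j\ge m$.

Match $n+j/\gamma$ with $n+\lfloor j/\gamma\rfloor$. This leaves $n+m$ and infinitely many larger poles unmatched.

On the left, $n\ge m+1$ gives $d_{m+1}=m+1\le m/\gamma$. The steps of the sequence $d_j$ are at most $1/\gamma$, so $d_{j+1}\le j/\gamma$ for all $j\ge m$. Match $n-j/\gamma$ with $n-d_j$ if $j<m$, and with $n-d_{j+1}$ if $j\ge m$. This leaves $n-m$ unmatched.

Lemma 1(a) now applies to $G_n$, $(n+m-u)G_n$ and $(u-n+m)G_n$, all of which are positive at $u=n$. Together with (3), it shows that
$$q>0,\qquad \big(e^{-(n+m)t}q(t)\big)'<0,\qquad\big(e^{-(n-m)t}q(t)\big)'>0.\tag{10}$$

For $\operatorname{Re}z>0$ and $z_0>0$ we have
$$\frac{\Gamma(z+\alpha)}{\Gamma(z+1)}-\frac{\Gamma(z_0+\alpha)}{\Gamma(z_0+1)}=\frac1{\Gamma(1-\alpha)}\int_0^\infty\frac{e^{-zv}-e^{-z_0v}}{(e^v-1)^\alpha}\,dv .$$
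For $0<\alpha<1$ this is a difference of two beta integrals, and it extends to $0<\alpha<2$ by analyticity in $\alpha$. Put $z=\alpha u$ and $z_0=\alpha\nu$ with $\nu>0$, multiply by $\alpha G_n(u)e^{ut}$, and integrate along $\operatorname{Re}u=n$. Fubini's theorem applies because the modulus of the numerator is at most $\min(2,|z-z_0|v)$. We obtain
$$\tilde q(t)-\psi(\nu)q(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{q(t-\alpha v)-e^{-\alpha\nu v}q(t)}{(e^v-1)^\alpha}\,dv .$$
By (10), the integrand is positive for $\nu=n+m$ and negative for $\nu=n-m$. This proves the bounds. The asymptotic formula follows from $\psi(u)=\alpha^\alpha u^{\alpha-1}(1+O(1/u))$. $\Box$

For example, let $\alpha=1/2$ and $\theta=3/5$. Then $s_2=s_3$, and the two-term formula $g_3$ is exact at a single point, which lies between $4/(9\pi)$ and $1/\pi$.

As $N$ grows, the zeros move irregularly. Their distribution is described by the generalized Cauchy density $g(v,1,2\gamma-1)$, whatever the value of $\alpha$.

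**Corollary 1.** *Let $\gamma\in(0,1)$ be irrational and $0\le v_1<v_2\le\infty$. The indices $N$ for which $x_N$ exists and*
$$v_1<\frac{x_N^\alpha}{\alpha^\alpha N^{\alpha-1}}<v_2$$
*form a set of natural density*
$$\int_{v_1}^{v_2}\frac{\sin\pi\gamma}{\pi(v^2+2v\cos\pi\gamma+1)}\,dv .$$
*In particular, the indices for which $x_N$ exists have density $\gamma$.*

*Proof.* We have $s_{N-1}/s_N=-\cos\omega+\sin\omega\cot\omega N$. By Weyl's theorem $\omega N$ is equidistributed modulo $\pi$, and the cotangent of a uniform angle has the standard Cauchy law. It remains to apply Theorems 1 and 2. $\Box$

Next we fix $N$ and vary the asymmetry parameter. By Theorem 1, the zero exists when $\gamma$ lies in one of the intervals $\big(\frac kN,\frac k{N-1}\big)$, $1\le k\le N-1$. On these intervals the condition $N\ge m+2$ is equivalent to $k\le N-2$.

**Theorem 3.** *Fix $\alpha<2$, $N\ge3$ and $1\le k\le N-2$. Let $\theta$ range over the admissible values with $\frac kN<\gamma<\frac k{N-1}$. Then $dx_N/d\theta<0$. If the corresponding end of the interval can be approached through admissible values, then*
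$$x_N\to\infty,\quad \kappa_N\to\psi(N)\qquad\text{as }\gamma\downarrow\tfrac kN,$$
$$x_N\to0,\quad \kappa_N\to\psi(N-2)\qquad\text{as }\gamma\uparrow\tfrac k{N-1}.$$

*Proof.* For real $\lambda$ and $\sigma=k/\gamma\in(N-1,N)$, differentiation under the integral sign gives
$$\partial_\omega f_N+\lambda f_N=I_\sigma[H],\qquad H(u)=\frac1\pi\Gamma(\alpha u+1)\Gamma(1-u)A(u),$$
where
$$A(u)=\cos\omega u+\lambda\frac{\sin\omega u}u=\frac{\sin\omega u}{u}\big(w(u)+\lambda\big),\qquad w(u)=u\cot\omega u .$$
We shall choose $\lambda$ so that $I_\sigma[H]$ has a constant sign.

If $j\geq1$ and $n$ are integers with $n-1<j/\gamma<n$, then
$$w(n)-w(n-1)=\frac{\sin(2n-1)\omega-(2n-1)\sin\omega}{2\sin n\omega\,\sin(n-1)\omega}>0,\tag{11}$$
since the numerator and the denominator are both negative. So we can choose $\lambda$ with $w(N-1)<-\lambda<w(N)$.

The expansion
$$\omega\, w(u)=1-2\sum_{j\ge1}\frac{u^2}{j^2/\gamma^2-u^2}$$
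shows that $w$ is real only for real $u^2$. As a function of $u^2$, it falls from $+\infty$ to $-\infty$ with negative derivative on $(-\infty,\gamma^{-2})$ and between consecutive singularities. Thus the zeros of $A$ are $\pm\sqrt{\mu}$, where $\mu<\gamma^{-2}$, and simple zeros $\pm z_j$, where $j/\gamma<z_j<(j+1)/\gamma$ for $j\ge1$. Put $z_0=\sqrt{\max(\mu,0)}$.

Every interval $(z_{j-1},z_j)$ contains an integer $p_j$. This is clear if $j/\gamma$ is an integer. Otherwise take $n$ as in (11). Then either $w(n-1)<-\lambda$ and $n-1$ lies in the interval, or $w(n)>-\lambda$ and $n$ lies in it. For $j=k$ both inequalities hold, so $z_{k-1}<N-1<N<z_k$. We take $p_k=N-1$ and match
$$z_j\mapsto p_{j+1}\ \ (0\le j<k),\qquad z_k\mapsto N,\qquad z_j\mapsto p_j\ \ (j>k),\qquad -z_j\mapsto-j/\alpha\ \ (j\ge1).$$
Since $k\le N-2$, one of the poles $1,\dots,N-1$ is still free, and we match $-z_0$ with it. Since $p_j\sim j/\gamma$, infinitely many poles on the right remain unmatched.

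If $\mu\ge0$, this is a matching for $H$. If $\mu<0$, write $H=u^2H_1+|\mu|H_1$ with $H_1=H/(u^2-\mu)$. We then have a matching for each of the two summands, and both have the sign of $H$ at $\sigma$. In either case Lemma 1(a) shows that $I_\sigma[H]$ has strictly the sign of $H(\sigma)$. This sign is $(-1)^{N-1+k}$, the same as that of $s_N$.

At the zero $t_N=-\alpha\ln x_N$ of $f_N$ we therefore have $s_N\partial_\omega f_N>0$. Lemma 2 gives $s_N\partial_tf_N<0$ there. By the implicit function theorem $dt_N/d\omega>0$, so $dx_N/d\theta<0$.

The limits of $x_N$ follow from Theorem 2. For those of $\kappa_N$ we use (7), which is uniform in $\gamma$ on the interval considered, and the relation $s_{n+1}+s_{n-1}=-2s_n\cos\omega$.

At the left end $s_N\to0$, and the equation $R_N(x_N)=0$ gives
$$c(N)s_Nx_N^\alpha+c(N+1)s_{N+1}=O(x_N^{-\alpha/2}).$$
Since $s_{N+1}/s_{N-1}\to-1$, we get $\kappa_N\to\psi(N)$. At the right end $s_{N-1}\to0$, and the same equation gives
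$$c(N-1)s_{N-1}x_N^{-\alpha}+c(N-2)s_{N-2}=O(x_N^{\alpha/2}).$$
Since $s_{N-2}/s_N\to-1$, we get $\kappa_N\to\psi(N-2)$. $\Box$

For $\gamma\le1/2$ the bounds of Theorem 2 are $\psi(N-2)$ and $\psi(N)$. So neither can be improved on any interval $\big(\frac kN,\frac k{N-1}\big)$ that consists of admissible values $\gamma\le1/2$.

## 4. Calculation of the density with two-sided bounds

Call a maximal group of consecutive nonzero terms of one sign a *block*. By (1), a block has at most $m+1$ terms. The stable series becomes enveloping when it is summed by blocks.

**Corollary 2.** *Let $0<\gamma<1$, and let the terms with indices $N,\dots,M-1$ form a block. Then for every $x>0$*
$$0<\frac{g(x,\alpha,\theta)-g_N(x)}{g_M(x)-g_N(x)}<1.$$
*Thus the error has the sign of the first neglected block and is smaller in modulus. All blocks consist of one term if and only if $1/\gamma$ is an integer.*

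*Proof.* Suppose that the block is positive; the other case is symmetric. Then $s_{N-1}\le0<s_N$ and $s_M\le0<s_{M-1}$. Theorem 1 gives $R_M<0<R_N$. (For $N=1$ the second inequality is the positivity of the density.) By the last statement of Theorem 1, a longer block exists exactly when some $k/\gamma$ is not an integer. $\Box$

These bounds need no threshold coordinate, and they hold for divergent series. For the Holtsmark law, $\alpha=3/2$ and $\theta=0$, we have $s_n=\sin(\pi n/4)$. Hence $g_{8j}<g<g_{8l+4}$ on $(0,\infty)$ for all $j\ge1$ and $l\ge0$. The first upper bound is
$$g(x,\tfrac32,0)<\frac3{4\sqrt{2\pi}}\,x^{-5/2}+\frac3\pi\,x^{-4}+\frac{315}{64\sqrt{2\pi}}\,x^{-11/2}.$$

We can also answer the question about the threshold raised in the Introduction.

**Corollary 3.** *Let $0<\gamma<1$ and $N\ge2$.*

1. *If $s_{N-1}s_N\le0$, then $|R_N|$ is strictly decreasing, and the equation $|R_N(x)|=\varepsilon$ has exactly one root for every $\varepsilon>0$.*
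2. *If $s_{N-1}s_N>0$, put $\varepsilon_N=|R_N(x_N^*)|$. The equation has three roots for $0<\varepsilon<\varepsilon_N$, two for $\varepsilon=\varepsilon_N$, and one for $\varepsilon>\varepsilon_N$.*

*Proof.* The density is bounded and $s_1\ne0$, so $|R_N(x)|\to\infty$ as $x\to0$. Also $R_N(\infty)=0$. In the first case $R_N$ and $R_N'$ have opposite signs. In the second case Theorem 1 shows that $|R_N|$ falls to zero on $(0,x_N]$, rises to $\varepsilon_N$ on $[x_N,x_N^*]$, and then falls to zero again. $\Box$

The other classical expansions obey the same rule. We write $s_n(\gamma)$ to show the dependence on the parameter, and put $\rho=(1+\theta)/2$.

**Theorem 4.** *Consider the following expansions.*

*(a) For $0<\gamma<1$, as $x\to\infty$,*
$$\mathsf P(Y>x)\sim\frac1\pi\sum_{n\ge1}\frac{\Gamma(\alpha n)}{n!}s_n(\gamma)x^{-\alpha n}.$$

*(b) For $|\theta|<1$, as $x\to0$,*
$$g(x,\alpha,\theta)\sim\frac1\pi\sum_{n\ge1}\frac{\Gamma(n/\alpha+1)}{n!}s_n(\rho)x^{n-1},$$
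*and the termwise integral of this series, which represents $\mathsf P(0<Y<x)$.*

*(c) For $0<\alpha<2$ and $d\ge1$, let $p_d(x)$ be the value at distance $x$ from the origin of the density on $\mathbb R^d$ with characteristic function $e^{-|\xi|^\alpha}$. As $x\to\infty$,*
$$p_d(x)\sim\frac1{\pi^{d/2+1}x^d}\sum_{n\ge1}\frac{\Gamma(\frac{\alpha n}2+1)\Gamma(\frac{\alpha n+d}2)}{n!}s_n(\tfrac\alpha2)\Big(\frac2x\Big)^{\alpha n}.$$

*In each case retain the terms with $n<N$, where $N\ge2$. If $s_{N-1}s_N\le0$, the remainder has strictly the sign of $s_N-s_{N-1}$ for all $x>0$. Otherwise it has exactly one positive zero, and this zero is simple.*

*Proof.* In cases (a) and (b), apply Lemma 2 to formulas (13) and (14) of the Appendix. In (b) the condition $a\geq\gamma$ of the lemma reads $1/\alpha\ge\rho$, which holds for admissible parameters.

In case (c), formula (15) contains the extra factor $\Gamma(\frac{\alpha u+d}2)$. This factor is positive for $u>0$ and improves the decay on vertical lines. It adds only negative poles, which we leave unmatched. The proof of Lemma 2 therefore applies without change. $\Box$

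## 5. Discussion

All the remainders $R_N$ come from one function $F$, integrated in different vertical strips. This is standard in the theory of Mellin–Barnes integrals [14]. A real zero of $F$ inside the strip forces a change of sign, because a weighted integral of $R_N$ then vanishes. Theorem 1 says that there are no other changes of sign. The two admissibility conditions are what make the matching possible: $\gamma\le1$ supplies enough poles on the positive axis, and $\gamma\le\alpha$ supplies enough on the negative axis.

The theorem does not extend to the second derivative. Let $\alpha=1$ and $\gamma\to1$. By (9), $\pi R_2''(x)/s_1$ tends to $6(1-x)^{-4}-6x^{-4}$ for $x\ne1$, and to $-\infty$ at $x=1$. For $\gamma$ close to $1$ its signs at $x=\frac14,\frac34,1,2$ alternate, so $R_2''$ has at least three zeros.

We have not used the remainder estimate of [5]. That estimate does not depend on $\theta$, while (9) gives $R_N(1)\to\infty$ as $\theta\to1$ when $\alpha=1$. So it cannot hold for all $x$ and $\theta$ at once. The bounds of Corollary 2 hold for all $x>0$ and $0<\gamma<1$.

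Theorems 2 and 3 leave out the initial indices $2\le N\le m$, which occur only for $\gamma>1/2$. For these indices we have proved that the zero exists and is unique and simple, but for $\alpha\ne1$ we have not located it. The stable laws with $\alpha=1$ that are not strictly stable have logarithms in their expansions and are not covered.

## 6. Conclusion

For $0<\alpha(1+\theta)<2$, a partial sum of the series (2) meets the stable density at most once on the positive half-line. Two adjacent coefficients decide whether it does. If it does not, it is an upper or a lower bound for all $x>0$, and its error decreases monotonically. If it does, the modulus of the error has one zero followed by one maximum, and for $N\ge m+2$ the zero lies between explicit bounds. In calculations it is therefore best to stop at the end of a block, since the next block then gives both the sign of the error and a bound for it.

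## Appendix. Integral representations of the remainders

We use Zolotarev's formula for the Mellin transform [3, §2.6], also recalled in [11]. For admissible parameters with $0<\rho\le1$, except the degenerate case $\alpha=\rho=1$,
$$\int_0^\infty x^sg(x,\alpha,\theta)\,dx=\frac{\sin\pi\rho s}{\sin\pi s}\,\frac{\Gamma(1-s/\alpha)}{\Gamma(1-s)},\qquad-1<\operatorname{Re}s<\alpha.\tag{12}$$

By the reflection formula, at $s=\alpha u$ the right side equals $F_{\alpha,1,\gamma}(u)/\alpha$. Mellin inversion gives
$$xg(x,\alpha,\theta)=I_{1/2}[F_{\alpha,1,\gamma}](-\alpha\ln x).$$
By (7), moving the line to $\operatorname{Re}u=N-\frac12$ subtracts exactly $xg_N(x)$. This is the first formula in (8). The second follows by differentiation, since $(\alpha u+1)F_{\alpha,1,\gamma}=F_{\alpha,2,\gamma}$. Integration gives the remainder for Theorem 4(a):
$$\int_x^\infty R_N(y)\,dy=I_{N-1/2}[F_{\alpha,0,\gamma}](-\alpha\ln x).\tag{13}$$

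At $s=-u$ the right side of (12) equals $F_{1/\alpha,1,\rho}(u)$. In the same way, for $0<\rho<1$ the remainder $R_N^0$ of the series for the density at the origin satisfies
$$xR_N^0(x)=I_{N-1/2}[F_{1/\alpha,1,\rho}](\ln x),\qquad\int_0^xR_N^0(y)\,dy=\frac1\alpha I_{N-1/2}[F_{1/\alpha,0,\rho}](\ln x).\tag{14}$$

Finally, the subordination formula states that
$$p_d(x)=\int_0^\infty(4\pi\tau)^{-d/2}e^{-x^2/(4\tau)}g(\tau,\tfrac\alpha2,1)\,d\tau .$$
For $\operatorname{Re}\nu>0$, integrating $\tau^{-\nu-1}$ against this Gaussian kernel gives $\pi^{-d/2}x^{-d}\,\Gamma(\nu+\frac d2)(2/x)^{2\nu}$. Applying this to (2) and (8) for the law with parameters $(\alpha/2,1)$, we obtain the series of Theorem 4(c) with the remainder
$$\pi^{-d/2}x^{-d}\,I_{N-1/2}\Big[\Gamma\Big(\frac{\alpha u+d}2\Big)F_{\alpha/2,1,\alpha/2}(u)\Big]\Big(\alpha\ln\frac2x\Big).\tag{15}$$
All the integrals involved converge absolutely.
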